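# The Cost of Greedy Structures: Tight Separations of Greedoids, Set Systems, and Languages

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Helman, Moret, and Shapiro showed that the greedy algorithm optimizes all linear objectives exactly on matroid embeddings, whether these are given as set systems or as languages. We show that the two settings, and the older setting of greedoids, differ sharply in cost, measured as the number of candidate extensions that the algorithm examines. Consider the column matroids of matrices with at most $m$ columns and one or two nonzero entries per column. Over this class, the worst-case cost of the cheapest embedding is $\Theta(m^2)$ for greedoids, $\Theta(m^{3/2})$ for set systems, and $\Theta(m\log m)$ for languages. On suitable matroids of rank $r$, each of the two generalizations saves a factor $\Omega(r/\log r)$; on no matroid does it save more than a factor $r$. For the family that separates set systems from languages, we also determine, up to constant factors, how the gap closes as coloops are added.

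## 1 Introduction

One optimization problem can have many greedy solutions. The algorithms of Kruskal and Prim, and the rule that always grows the smallest component (see Cheriton and Tarjan [2]), find the same spanning tree but offer very different choices at each step. Dawson [3] extended such rules to matroids by means of cocircuits. Korte and Lovász [9] determined the greedoids on which the greedy algorithm optimizes all linear objectives. Helman, Moret, and Shapiro [8] settled the same question for all accessible set systems and all hereditary languages: the answer in both cases is the class of *matroid embeddings*.

The bases of a matroid embedding are those of a matroid, so these generalizations add algorithms rather than problems. Are the added algorithms any better? The examples in [8] show that some embeddings are not greedoids and that some are not set systems, but they do not show any gain in efficiency; the complexity of the algorithms is left there as a topic for research. Later work treats other objectives and representations for greedoids [10, 11, 12] and the number of comparisons needed to sort within an antimatroid [1]. We know of no earlier separation in cost among the three kinds of embedding.

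We charge the greedy algorithm one unit for each candidate at each step. For a matroid $M$, let $c_g(M)$, $c_s(M)$, and $c_l(M)$ be the least worst-case cost of an embedding of $M$ that is a greedoid, a set system, and a language, respectively. For a loopless matroid with $m$ elements and rank $r$, all three lie between $m$ and $rm$. We prove the following.

1. There is a transversal matroid of rank $r$ with $r^2$ elements for which $c_s\ge r^3/4$ and $c_l=\Theta(r^2\log r)$.
2. There are graphic matroids with $m$ elements for which $c_g=\Omega(m^2)$ and $c_s=O(m\log m)$.
3. The column matroid of any matrix with $m$ columns and one or two nonzero entries per column has $c_s=O(m^{3/2})$ and $c_l=O(m\log m)$. Both bounds are attained.
4. Adding $k\le r$ coloops to the matroid of item 1 changes $c_s$ to $\Theta(r^3/(k+1)+r^2\log r)$.

The last result explains the first. A language remembers the order of earlier choices, whereas a set system can remember only what it has written into the partial solution. Coloops give it room to write.

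Our cost counts evaluations of the objective function, and it is essentially the query complexity of carrying out the greedy algorithm on submodular objectives (Proposition 1). It is not a lower bound on running time for linear objectives, where data structures avoid repeated evaluations [2, 6]. Nor does it restrict other methods of submodular maximization, such as that of Ene and Nguyen [4].

Section 2 fixes the model. Sections 3, 4, and 5 treat set systems, greedoids, and languages in turn, and Section 6 lists the questions that remain.

## 2 Preliminaries

We assume the basic notions of matroid theory. All matroids are loopless. We write $X+x$ for $X\cup\{x\}$, and $M^{+k}$ for $M$ with $k$ coloops added.

A *hereditary language* $\mathcal L$ on $S$ is a nonempty, prefix-closed set of words without repeated letters; its words are called *feasible*. For $\alpha\in\mathcal L$, let $s(\alpha)$ be its set of letters, and put

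$$ext(\alpha)=\{x\mid \alpha x\in\mathcal L\},\qquad F(\alpha)=S-ext(\alpha).$$

Thus $s(\alpha)\subseteq F(\alpha)$. The word is *basic* if $ext(\alpha)=\emptyset$. Given $f\colon 2^S\to\mathbb R$, the *greedy algorithm* starts from the empty word and repeatedly appends an $x\in ext(\alpha)$ that maximizes $f(s(\alpha)+x)$.

Following [8], we call $\mathcal L$ an *embedding* of the matroid $M$ if the independent sets of $M$ are exactly the subsets of the sets $s(\alpha)$, and two axioms hold:

*(extensibility)* If $\alpha$ is feasible, $\beta$ is basic, and $s(\alpha)\subsetneq s(\beta)$, then $s(\beta)$ meets $ext(\alpha)$.

*(closure-congruence)* If $x,y\in ext(\alpha)$, $E\subseteq F(\alpha)-s(\alpha)$, and $s(\alpha)\cup E+y$ is independent, then so is $s(\alpha)\cup E+x$.

We identify an accessible set system with the language of those words whose prefixes all have feasible letter sets, and we then write $ext(X)$ and $F(X)$. An embedding of this form is a *set embedding*; these are the set-based matroid embeddings of [8]. An embedding $\mathcal L$ is a set embedding precisely when it obeys:

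*(set condition)* If $\alpha,\beta\in\mathcal L$ and $s(\beta)=s(\alpha)+x$ with $x\notin s(\alpha)$, then $x\in ext(\alpha)$.

A set embedding is a *greedoid embedding* if it also obeys:

*(exchange)* If $X$ and $Y$ are feasible and $|X|<|Y|$, then $Y$ meets $ext(X)$.

**Definition 1.** The *cost* of a basic word $x_1\ldots x_r$ is $\sum_{i=1}^r|ext(x_1\ldots x_{i-1})|$. The cost of an embedding is the largest cost of its basic words. The least costs of an embedding, a set embedding, and a greedoid embedding of $M$ are $c_l(M)\le c_s(M)\le c_g(M)$. □

Every basic word is the unique greedy outcome for some linear objective: give its letters decreasing positive weights and all other elements weight zero.

It is convenient to restate the axioms in terms of flats.

**Lemma 1.** A hereditary language whose words are independent in $M$ is an embedding of $M$ if and only if $F(\alpha)$ is a proper flat of $M$ whenever $s(\alpha)$ is not a basis. □

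**Proof:** In an embedding, every basis of $M$ is the letter set of a basic word. Suppose that $s(\alpha)$ is not a basis. Extend it to a basis $s(\alpha)\cup E$ of $F(\alpha)$, and then to a basis $B$ of $M$. By extensibility, $B$ contains some $y\in ext(\alpha)$. By closure-congruence, $s(\alpha)\cup E+x$ is independent for every $x\in ext(\alpha)$. Hence $F(\alpha)$ is a proper flat.

Conversely, suppose that the condition holds. No basis lies in a proper flat. Therefore every basis can be built letter by letter, every basic word is a basis, and extensibility holds. Closure-congruence holds because an independent subset of a flat stays independent when an element outside the flat is added.

*Q.E.D.*

**Lemma 2.** Let $x_1\ldots x_r$ be a basic word of an embedding, and let $F_i=F(x_1\ldots x_{i-1})$. The intersection of any $j$ of the flats $F_1,\ldots,F_r$ has rank at most $r-j$. □

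**Proof:** The letter $x_i$ lies outside $F_i$ but inside every later flat. If we intersect the chosen flats in order of decreasing index, each intersection gives a strictly smaller flat.

*Q.E.D.*

The next proposition explains what the cost measures. Its second part uses the classical argument of Fisher, Nemhauser, and Wolsey [5].

**Proposition 1.** Consider an embedding of cost $c$ of a matroid with $m$ elements and rank $r$.

1. We have $m\le c\le rm$.
2. For every nonnegative monotone submodular objective, the greedy algorithm finds a basis of at least half the optimal value with at most $c$ evaluations.
3. Any randomized algorithm that, for each such objective, outputs a greedy basic word with probability at least $2/3$ makes at least $(c-r)/3$ evaluations in expectation on some objective.

□

**Proof:**

1. By Lemma 2 with $j=r$, every element is a candidate at some step. The upper bound is immediate.

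2. Let $X_i$ be the set of the first $i$ greedy choices, and let $O$ be an optimal basis. By Lemma 2, any $j$ of the extension sets together contain at least $j$ elements of $O$. By Hall's theorem, we can list $O$ as $o_1,\ldots,o_r$ with $o_i$ a candidate at step $i$. Then
$$f(O)\le f(X_r)+\sum_i\big(f(X_{i-1}+o_i)-f(X_{i-1})\big)\le 2f(X_r).$$

3. Let $\alpha$ be a basic word of cost $c$. For every $\psi\colon 2^S\to[0,2]$, the function $f(X)=2|X|(2m-|X|)+\psi(X)$ is monotone and submodular. Let $\psi$ be $1$ on the letter sets of the nonempty prefixes of $\alpha$ and $0$ elsewhere. Then $\alpha$ is the only greedy basic word, and its run rejects $c-r$ distinct candidate sets. Raising $\psi$ to $2$ on any one of these makes $\alpha$ non-greedy. On the unmodified function, the algorithm must therefore evaluate each of them with probability at least $1/3$.

*Q.E.D.*

**Definition 2.** In this paper, a *frame matroid* is the column matroid of a matrix, over some field, with one or two nonzero entries in each column. □

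After deleting redundant rows, we may assume that the matrix has $r$ rows, where $r$ is the rank. We call the rows *vertices*. A column *touches* the vertices at which it is nonzero, and two vertices touched by one column are *adjacent*. The unit vector of vertex $v$ is $e_v$; it need not be a column. Adding a coloop amounts to adding an isolated vertex and its unit vector.

**Example 1.** The graphic matroid of a connected graph is a frame matroid: delete one row from its signed incidence matrix. □

**Example 2.** Over a field with at least three elements, let $B_r$ consist of the $r$ unit vectors and, for each pair of vertices, two non-proportional columns touching exactly that pair. It has $r^2$ elements. Our results hold for every choice of the entries. One choice is $e_u$, $e_u\pm e_v$. Generic entries give a transversal matroid, in which columns are jobs, vertices are machines, and a set of jobs is independent if its members can be assigned to distinct machines that they touch. □

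## 3 The Cost of Set Systems

### 3.1 A Lower Bound

Fix an embedding of $B_r^{+k}$. Call a vertex $v$ of $B_r$ *open* at $\alpha$ if $e_v\in ext(\alpha)$. Since $F(\alpha)$ is a flat, every column of $B_r$ in $ext(\alpha)$ touches an open vertex.

**Lemma 3.** Let $U$ be a set of vertices of $B_r$ that is connected by columns in $F(\alpha)$ and contains a vertex open at $\alpha$. Then $|ext(\alpha)|\ge |U|(r+1)/2$. □

**Proof:** Let $v\in U$ be open. Choose a linear functional $\varphi$ that vanishes on $F(\alpha)$ but not on $e_v$. Let $W$ be the set of vertices $u$ of $B_r$ with $\varphi(e_u)\ne0$, and put $t=|W|$. Connectivity gives $U\subseteq W$.

The functional is nonzero on the unit vectors of $W$, on both columns of each pair with exactly one vertex in $W$, and on at least one column of each pair inside $W$. Hence

$$|ext(\alpha)|\ge t+2t(r-t)+\binom t2=\frac{t(4r+1-3t)}2\ge\frac{t(r+1)}2.$$

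*Q.E.D.*

A cheap embedding must therefore avoid returning to a large component. We now show that a set embedding can be forced to return to the same component at every step, as Prim's algorithm does, until it spends a coloop.

**Theorem 1.** For all $r\ge1$ and $k\ge0$,
$$c_s(B_r^{+k})\ \ge\ \frac{r+1}{4}\left(\frac{r^2}{k+1}+r\right).$$
In particular, $c_s(B_r)\ge r^3/4$. □

**Proof:** Fix a set embedding. We build a basic word in rounds. Between rounds, the chosen columns of $B_r$ span the same space as $\{e_u\mid u\in D\}$, for some vertex set $D$. Initially $D$ is empty.

Suppose that $D$ omits a vertex, so that the current set is not a basis. Append coloops, if necessary, until some column of $B_r$ is a candidate. Then some vertex $v$ is open, and $v\notin D$. Begin a round with $U=\{v\}$. During the round, the current feasible set $X$ satisfies the following invariant:

> The columns chosen in this round form a star with center $v$ and vertex set $U$, the set $U$ is disjoint from $D$, and $v$ is open at $X$.

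Consider the feasible set $Y=X+e_v$. Its columns from $B_r$ span the same space as the unit vectors of $D\cup U$.

Suppose first that $ext(Y)$ contains a column of $B_r$. Then some vertex $w\notin D\cup U$ is open at $Y$. Consider the two columns that touch both $v$ and $w$.

- Both lie in $ext(Y)$, since $e_v\in F(Y)$ and $e_w\notin F(Y)$.
- At least one, say $a$, lies in $ext(X)$, since together they span $e_v\notin F(X)$.

Thus $X+a$ and $X+a+e_v=Y+a$ are both feasible. By the set condition, $v$ is open at $X+a$. We append $a$ and add $w$ to $U$, which preserves the invariant.

Suppose instead that $ext(Y)$ contains no column of $B_r$. We append $e_v$, add $U$ to $D$, and end the round. Another round can begin only after a coloop has been appended.

There are consequently at most $k+1$ rounds. The final sizes $n_1,n_2,\ldots$ of their sets $U$ sum to $r$. In round $i$, Lemma 3 applies with $|U|=1,\ldots,n_i$. The cost of the completed word is therefore at least

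$$\frac{r+1}{4}\sum_i(n_i^2+n_i)\ \ge\ \frac{r+1}{4}\left(\frac{r^2}{k+1}+r\right).$$

*Q.E.D.*

### 3.2 A Matching Construction

Let $M$ be a frame matroid. A vertex set $R$ is a *root set* of an independent set $X$ if $|R|=r-|X|$ and $X$, together with $\{e_v\mid v\in R\}$, spans the whole space. For $v\in R$, define

$$Q(X,R,v)=\big\{x\in S\ \big|\ x\notin\operatorname{span}\big(X\cup\{e_u\mid u\in R-v\}\big)\big\}.$$

**Lemma 4.** Let $R$ be a root set of $X$.

1. The complement of $Q(X,R,v)$ is a proper flat containing $X$. A column $x\notin X$ lies in $Q(X,R,v)$ if and only if $R-v$ is a root set of $X+x$.
2. We have $\sum_{v\in R}|Q(X,R,v)|\le2m$.

□

**Proof:** The span in the definition is a hyperplane, and the columns span the whole space. This gives the first part.

For the second, consider the graph formed by the columns of $X$ with two nonzero entries. The basis consisting of $X$ and the unit vectors of $R$ splits along the components of this graph. A component with $t$ vertices contains at least $t-1$ columns of $X$, and so at most one root. The expansion of any unit vector in this basis thus involves at most one root, and the expansion of a column involves at most two. Finally, $x\in Q(X,R,v)$ exactly when the expansion of $x$ involves $v$.

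*Q.E.D.*

To *retire* a root $v$ is to offer the extension set $Q(X,R,v)$ and, whichever column is chosen, to replace $R$ by $R-v$. Start with $X=\emptyset$ and with every vertex a root. By Lemmas 1 and 4, any rule for choosing the next root defines an embedding. A fixed order gives a Gaussian greedoid of the kind studied by Goecke [7]. An adaptive order can be much cheaper, but may violate the set condition. We restore that condition by recording the adaptive decisions in the solution itself.

**Theorem 2.** Let $M$ be a frame matroid with $m$ elements and rank $r$. Let $P$ be a nonempty set of pairwise nonadjacent vertices, and let $N$ be the set of their neighbors. Then
$$c_s(M)=O\big(m\,(r/|P|+|N|+\log r)\big).$$
□

**Proof:** Call the vertices in $P$ *marks*, and those outside $P\cup N$ *ordinary*. Fix a linear order on the vertices.

*Parameters.* Put $\ell=\lceil21r/|P|\rceil$, and let $n_0$ be the number of ordinary vertices. As long as $n_j\ge2\ell$, define

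$$\ell_j=\lceil(7/8)^j\ell\rceil,\qquad q_j=\lfloor n_j/(2\ell_j)\rfloor,\qquad n_{j+1}=n_j-q_j\ell_j.$$

Since $\ell_j\le\ell$, we have $q_j\ge1$ and $n_{j+1}\le3n_j/4$. The number $J$ of these indices is thus at most $\log_{4/3}r$. Moreover,

$$\sum_j2q_j\le\frac r\ell\sum_j(6/7)^j\le\frac{|P|}3,\qquad \sum_j\ell_j\le8\ell+J.$$

We can therefore give each *slot* $(j,i)$, for $0\le j<J$ and $1\le i\le2q_j$, three marks of its own, named $a$, $b$, and $c$.

*The rule.* Roots are retired in four stages.

1. For $j=0,\ldots,J-1$, run *epoch* $j$. Divide the first $2q_j\ell_j$ of the $n_j$ ordinary roots into consecutive *blocks* of size $\ell_j$, one for each slot of the epoch. A block is *fresh* if none of its marks has been retired. The epoch consists of $q_j$ working phases followed by $q_j$ idle phases.
   - In a *working phase*, choose the first fresh block $B$ that minimizes $\sum_{v\in B}|Q(X,R,v)|$. Retire its mark $a$, then its vertices in order, then its mark $b$.
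   - In an *idle phase*, choose the first fresh block. Retire its mark $c$, then its mark $b$.
2. Retire the remaining ordinary roots in order. There are fewer than $2\ell$ of them.
3. Go through the slots in a fixed order, retiring the one remaining mark of each.
4. Retire the unassigned marks in order, and then the vertices of $N$ in order.

The stage and phase of a step, and its position within them, depend only on the number of the step.

*Reading the marks.* We claim that, until the retirement of $N$ begins, $X$ contains exactly one column touching each retired mark and no column touching any other mark. Assume this before some step.

If the step retires a mark $p$, the hyperplane defining $Q(X,R,p)$ consists of the vectors that vanish at $p$. The candidates are thus exactly the columns touching $p$, and none of these touches another mark.

If the step retires an ordinary vertex, the defining hyperplane contains the unit vectors of $N$ and of the unretired marks. It also contains $e_p$ for each retired mark $p$, because $X$ has a column that touches $p$ and otherwise touches only $N$. Hence no candidate touches a mark. The claim follows by induction.

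During stages 1 and 2, the retired marks and the length of the word determine the root set. Indeed, proceeding epoch by epoch, we recover the blocks and see which have been retired: those with both $a$ and $b$ retired. A block in progress has $a$ but not $b$ retired. The length gives the position within that block, or within stage 2. The same data determine the next root whenever it is ordinary.

*The set condition.* Let $s(\beta)=s(\alpha)+x$ with $x\notin s(\alpha)$, and let $\beta^-$ be $\beta$ without its last letter. We distinguish cases by the type of step number $|\beta|$.

Suppose that the step belongs to stage 4 or retires an ordinary vertex. Then $\alpha$ and $\beta^-$ have the same root set $R$ and the same next root $v$. In stage 4 this holds because both depend only on the length. In the other case, $\alpha$ and $\beta$ have equally many retired marks, so by the claim they have the same ones. Thus $R-v$ is a root set of $s(\alpha)+x$, and Lemma 4 gives $x\in ext(\alpha)$.

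At every other step, $\beta$ has one more retired mark than $\alpha$, say $p$, and $x$ touches $p$. It suffices to show that the rule retires $p$ after $\alpha$.

- *First step of a phase.* Every slot has zero or two retired marks in $\alpha$, while exactly one slot has a single retired mark in $\beta$. That mark is $p$, so $x$ is the last letter of $\beta$. Hence $\alpha$ and $\beta^-$ have the same letters and the same roots, and the rule makes the same choice after both.
- *Last step of a phase.* Exactly one slot has a single retired mark in $\alpha$, either $a$ or $c$. In $\beta$, every slot shows $\emptyset$, $\{a,b\}$, or $\{c,b\}$. Hence $p$ is the mark $b$ of that slot, as the rule requires.
- *Stage 3.* The number of retired marks in each slot depends only on the length. Hence $p$ is the remaining mark of the scheduled slot.

The rule therefore defines a set embedding.

*The cost.* Consider a working phase of epoch $j$ that starts with solution $X_0$ and root set $R_0$. At least $q_j$ blocks are fresh, so by Lemma 4 the chosen block $B$ satisfies

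$$\sum_{v\in B}|Q(X_0,R_0,v)|\le2m/q_j.$$

When a vertex of $B$ is retired, the defining hyperplane contains $X_0$ and the unit vectors of $R_0-B$. (For the mark $a$ of the block, this was shown above.) Every candidate thus lies in $\bigcup_{v\in B}Q(X_0,R_0,v)$. The $q_j\ell_j$ ordinary steps of the epoch consequently cost at most $2m\ell_j$ together.

Stage 2 costs at most $2\ell m$. The steps that retire marks cost at most $m$ in all, since no column touches two marks. Retiring $N$ costs at most $m|N|$. The total is at most $m(18\ell+2J+1+|N|)$.

*Q.E.D.*

A sparse matrix supplies its own marks, while a dense one has small rank.

**Corollary 1.** Every frame matroid with $m$ elements has $c_s=O(m^{3/2})$. □

**Proof:** If $r<20\sqrt m$, use the bound $rm$. Otherwise, note that at least $r/2$ vertices are each touched by at most $4m/r$ columns. Choosing them one at a time and discarding neighbors, we find at least

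$$\frac{r/2}{1+4m/r}\ \ge\ \frac{r^2}{10m}\ \ge\ \frac{2r}{\sqrt m}$$

that are pairwise nonadjacent. Let $P$ consist of $\lceil r/\sqrt m\rceil$ of these. Then $r/|P|\le\sqrt m$ and $|N|\le8\sqrt m$, and Theorem 2 applies.

*Q.E.D.*

## 4 The Cost of Greedoids

The exchange axiom compares a feasible set with every larger feasible set, whatever either may have recorded. This yields a quadratic lower bound even for spanning trees of sparse graphs with many coloops.

The *cone* over a graph $G$ is obtained by joining a new vertex to each vertex $v$ of $G$ by a *spoke* $h_v$. Fix a greedoid embedding of the graphic matroid of the cone, and call $v$ *open* at $X$ if $h_v\in ext(X)$. Since $F(X)$ is a flat, an edge of $G$ with exactly one open end lies in $ext(X)$.

The spokes form a basis. We can therefore list the vertices of $G$ as $v_1,v_2,\ldots$ so that, for every $t$, the spokes of $V_t=\{v_1,\ldots,v_t\}$ form a feasible set.

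**Lemma 5.** Let $U\subseteq V_T$ be nonempty and connected in $G$, and suppose that $d$ vertices outside $V_T$ have a neighbor in $U$. Then some basic word has at least $d$ prefixes at which every vertex of $U$ is open and no vertex of $V_T-U$ is open. □

**Proof:** For $t\ge T$, a *$t$-plan* is an edge set $Z$ consisting of a tree of $G$ on a vertex set $U'\subseteq V_t$ with $U'\cap V_T=U$, together with the spokes of $V_t-U'$. A $t$-plan has $t-1$ edges.

Suppose that $X\subseteq Z$ is feasible and that $ext(X)$ is disjoint from $Z$. Then no vertex of $V_t-U'$ is open. Since $|X|<t$, exchange with the spokes of $V_t$ shows that some vertex of $V_t$ is open. This vertex lies in $U'$. The tree on $U'$ is contained in $F(X)$, so all of $U'$ is open. Thus $X$ has the required property.

Start with any $T$-plan, and extend the empty word within it for as long as possible. Now suppose that we have reached a set $X$ that cannot be extended within a $t$-plan $Z$. Let $v_{t'}$ be the first vertex after $v_t$ that has a neighbor $u\in U$. If $v_{t'}$ is open, let $x$ be its spoke; otherwise, let $x$ be the edge $uv_{t'}$. In both cases $x\in ext(X)$.

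Adding $x$ and the spokes of $v_{t+1},\ldots,v_{t'-1}$ to $Z$ gives a $t'$-plan. Append $x$, and extend the word within the new plan for as long as possible. This produces a longer prefix with the required property. We can repeat the step $d$ times and then complete the word arbitrarily.

*Q.E.D.*

**Example 3.** Take $G=K_{3n}$, $T=2n$, and $U=V_{2n}-V_n$. At $n$ steps, all $n^2$ edges between $U$ and $V_n$ are candidates. Every greedoid embedding for spanning trees of $K_{3n+1}$ therefore costs at least $n^3$. On these graphs, Prim's algorithm is optimal among greedoids up to a constant factor. □

**Theorem 3.** For every positive multiple $n$ of $8$, there is a graphic matroid of rank $2n$, with at most $42n$ elements, for which $c_g\ge3n^2/64$ and $c_s=O(n\log n)$. □

**Proof:** We need a graph $H$ with $n$ vertices and at most $40n$ edges in which any two disjoint sets of at least $n/8$ vertices are joined by an edge. The standard random construction suffices. Draw $40n$ ordered pairs of vertices independently and uniformly, and discard loops and repetitions. The property fails with probability at most $3^n(31/32)^{40n}<1$.

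Let $G$ be $H$ with $n$ isolated vertices added, and take the graphic matroid of the cone over $G$. Represent it with one row for each vertex of $G$. Theorem 2, with the added vertices as $P$ and with $N=\emptyset$, gives $c_s=O(n\log n)$.

Given a greedoid embedding, choose $T$ so that $V_T$ contains exactly $n/2$ vertices of $H$. The subgraph of $H$ induced by these vertices has a component $U$ with $|U|\ge n/8$. Otherwise, some union of components would have between $n/8$ and $n/4$ vertices and no edge to the remaining components, contrary to the choice of $H$.

Of the other $n/2$ vertices of $H$, fewer than $n/8$ lack a neighbor in $U$. By Lemma 5, some basic word has at least $3n/8$ steps at which all spokes of $U$ are candidates. Its cost is at least $3n^2/64$.

*Q.E.D.*

## 5 The Cost of Languages

A language can use the familiar smallest-first rule without recording its decisions.

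**Theorem 4.** Every frame matroid with $m$ elements and rank $r$ has $c_l\le2m(1+\ln r)$. For all $r\ge1$ and $k\ge0$,
$$c_l(B_r^{+k})\ge r(r+1)\lfloor\log_2r\rfloor/8.$$
□

**Proof:** For the upper bound, always retire a root that minimizes $|Q(X,R,v)|$. By Lemma 4, the step costs at most $2m/|R|$. Now sum over $|R|=r,\ldots,1$.

For the lower bound, put $d=\lfloor\log_2r\rfloor$ and number the vertices of $B_r$ from $1$ to $r$. For $1\le i<2^d$, choose a column $p_i$ touching $i$ and $i+1$. Its *level* is the largest $j$ such that $2^j$ divides $i$. Given an embedding, build a basic word by choosing a candidate $p_i$ of least level whenever one exists, and any candidate otherwise.

The columns $p_i$ are independent, and they all lie in $F(\alpha)$ at every step of the second kind. By Lemma 2, there are at least $2^d-1$ steps of the first kind. Thus every $p_i$ is chosen.

When $p_i$ of level $j$ is chosen, all the columns $p_h$ of lower level lie in $F(\alpha)$. They connect each of the intervals $\{i-2^j+1,\ldots,i\}$ and $\{i+1,\ldots,i+2^j\}$. One of the vertices $i$ and $i+1$ is open, so by Lemma 3 the step costs at least $2^j(r+1)/2$. There are $2^{d-j-1}$ columns of level $j$, for $0\le j<d$. The total is at least $d\,2^d(r+1)/4\ge d\,r(r+1)/8$.

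*Q.E.D.*

We can now assemble the bounds.

**Theorem 5.** Fix a field with at least three elements.

1. Among frame matroids over this field with at most $m$ elements, the largest values of $c_g$, $c_s$, and $c_l$ are $\Theta(m^2)$, $\Theta(m^{3/2})$, and $\Theta(m\log m)$, respectively.
2. Among all matroids of rank at most $r$, the suprema of $c_g/c_s$ and of $c_s/c_l$ are both $\Omega(r/\log r)$ and at most $r$.
3. Uniformly for $r\ge2$ and $0\le k\le r$,
$$c_s(B_r^{+k})=\Theta\!\left(\frac{r^3}{k+1}+r^2\log r\right),\qquad c_l(B_r^{+k})=\Theta(r^2\log r).$$

□

**Proof:**

1. The upper bounds are Proposition 1, Corollary 1, and Theorem 4. The lower bounds are Theorem 3 and, with $r=\lfloor\sqrt m\rfloor$ and $k=0$, Theorems 1 and 4.

2. Theorem 3 gives the first ratio, and Theorems 1 and 4 give the second. Proposition 1 gives the upper bound.

3. Theorem 4 determines $c_l$. The lower bound on $c_s$ follows from Theorem 1 and from $c_s\ge c_l$. For the upper bound with $k\ge1$, apply Theorem 2 with the $k$ added vertices as $P$ and with $N=\emptyset$. For $k=0$, use Proposition 1.

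*Q.E.D.*

Thus $\Theta(r/\log r)$ coloops are necessary and sufficient for a set system to match the best language on $B_r$ within a constant factor. With more coloops, a simulation is possible for every matroid.

**Proposition 2.** Let $M$ have $m\ge2$ elements and rank $r$, and put $k=2r\lceil\log_2m\rceil$. Then $c_s(M^{+k})\le c_l(M)+k$. □

**Proof:** Give the elements of $M$ binary names of length $\lceil\log_2m\rceil$. Reserve a pair of coloops for each bit of each of the $r$ positions in a basic word. Follow a cheapest embedding of $M$. After each letter, spell out its name by offering, for each bit in turn, only the corresponding member of the reserved pair. At the end, offer the missing member of each pair, taking the pairs in a fixed order. By Lemma 1 this is an embedding, and its cost is $c_l(M)+k$.

To check the set condition, let $s(\beta)=s(\alpha)+x$ with $x\notin s(\alpha)$. The length of a word determines how many letters it has from $M$ and from each pair, so $x$ belongs to the part scheduled for this step.

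- If the step chooses a letter of $M$, the records show that the earlier such letters of $\alpha$ and $\beta$ agree, in order.
- If it records a bit, the two words have the same letters from $M$ and the same completed records, so they are spelling the same name.
- If it completes a pair, only one member is missing.

In each case $x\in ext(\alpha)$.

*Q.E.D.*

## 6 Conclusion

Greedoids, set systems, and languages solve the same linear problems by the greedy method, but each generalization can reduce the number of candidates by a factor close to the rank. On frame matroids, the three worst-case costs are $m^2$, $m^{3/2}$, and $m\log m$, up to constants. The agreement between set systems and languages found in [8] therefore holds for correctness and fails for cost.

Several questions remain open. Theorem 1 needs two non-proportional columns on each pair of vertices, and so does not apply to graphs. Do the spanning trees of $K_n$ have a set embedding of cost $o(n^3)$? Is $r/\log r$ the exact order of the two largest ratios over all matroids? Finally, Corollary 1 bounds $c_s/c_l$ by $O(\sqrt m)$ for frame matroids; we do not know whether a similar bound holds in general.
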